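# A Sharp Threshold for Instance Noise in Generative Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance noise is a standard remedy for vanishing gradients in generative adversarial networks (GANs). Gaussian noise of equal variance is added to real and generated samples and is then annealed. We show that this remedy can take time exponential in the dimension $d$. There is a data distribution on which every noise schedule needs $e^{\Omega(d)}$ generator updates, even with Bayes-optimal discriminators, an unrestricted generator and exponentially small gradient noise. We then determine how much noise the generated samples can tolerate. If their noise level is $\beta$ times that of the real samples, the lower bound is $e^{\Omega(\beta^2d)}$ up to polynomial factors. Conversely, if $\beta$ is below $d^{-1/2}$ by a logarithmic factor, polynomially many updates learn a Gaussian smoothing of any distribution with a finite second moment. The threshold for polynomial-time training is therefore $\beta=d^{-1/2}$, up to logarithms.

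## 1 Introduction

A GAN (Goodfellow et al., 2014) alternates between fitting a classifier that separates real from generated samples and moving the generated samples along the gradient of that classifier. When the two distributions barely overlap, a good classifier is almost constant near the generated samples, and training stalls.

Arjovsky and Bottou (2017) and Sønderby et al. (2017) proposed to restore the overlap by adding noise to both kinds of sample, and to lower it gradually. Diffusion-GAN (Wang et al., 2023) applies this principle at many noise levels at once. The noise is known to make the objective differentiable and to preserve its minimiser (Wang et al., 2023). It can also stabilise training near a solution (Mescheder et al., 2018). To our knowledge, it has remained open whether the resulting gradients carry a generator from a Gaussian initialisation to the data in polynomial time. This is a basic case of the global convergence problem for GANs (Odena, 2019). Diffusion models use the same noisy versions of the data and have such a guarantee, given accurate scores (Benton et al., 2024).

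We answer the question in the corresponding idealised setting, where discriminators are accurate and the generator takes gradient steps in function space. The answer depends on the ratio $\beta$ between the noise levels of generated and real samples. Standard instance noise has $\beta=1$.

**Contributions**

- We construct one data distribution on which training with any ratio of at least $\beta$ needs $e^{\Omega(\beta^2d)}/\mathrm{poly}(d)$ rounds (Theorem 3.5). Until then, almost all generated samples remain far from every data point. The bound holds for all schedules, step sizes and mixtures of noise levels. It covers the minimax loss and Lipschitz losses with exact discriminators. It covers the non-saturating and reverse Kullback–Leibler losses with discriminators of exponentially small excess risk (Corollary 3.6).

- We show that the threshold is sharp. For Lipschitz losses, training reaches total variation error $O(\varepsilon)$ in polynomially many rounds once $\beta^2d\le\varepsilon^2$ up to logarithms (Theorem 4.5). The data need only a second moment, and the discriminators need only small excess classification risk.

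Section 2 defines the training procedure. Sections 3 and 4 treat the two sides of the threshold, and Section 5 reviews earlier work. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $\mathcal N(0,\sigma^2I)$ is $g_\sigma$, and $Z$ is an independent standard Gaussian vector. We identify measures with their densities. The data distribution is $\mu$, and $\mu_\sigma=\mu*g_\sigma$. The symbols $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

## 2 Adversarial Training with Instance Noise

### 2.1 Noisy Discriminators

Let $\rho$ be the law of the generator. Real samples receive noise of level $\sigma>0$, and generated samples receive noise of level $b>0$. The discriminator therefore compares
$$Q=\mu*g_\sigma\qquad\text{and}\qquad P=\rho*g_b .$$
The logistic risk of a measurable $\hat D:\mathbb R^d\to[0,1]$ is $-\int\log\hat D\,dQ-\int\log(1-\hat D)\,dP$. It is minimised by the Bayes discriminator
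$$D=\frac{Q}{P+Q}.$$
The *excess risk* of $\hat D$ is its risk minus that of $D$.

### 2.2 Generator Updates

Given a loss $\ell$, a generated point $x$ has expected loss
$$\hat\Psi(x)=\mathbb E\,\ell(\hat D(x+bZ)).$$
We write $\Psi$ when $\hat D=D$. Training starts from $X_0\sim\rho_0$. Round $k$ fits a discriminator for $\rho_{k-1}=\mathrm{Law}(X_{k-1})$ at levels $(\sigma_k,b_k)$ and sets
$$X_k=X_{k-1}-h_k\Big(\nabla\hat\Psi_k(X_{k-1})+\frac{\zeta}{b_k}\xi_k\Big).\tag{1}$$
Here $h_k>0$, and the $\xi_k$ are independent standard Gaussian vectors. This is a functional gradient step of the kind studied by Nitanda and Suzuki (2018) and Johnson and Zhang (2018).

For a loss bounded by one, the gradient has norm at most $1/b_k$. The parameter $\zeta\in[0,1]$ is thus the relative level of gradient noise. Our lower bound needs $\zeta>0$, although $\zeta$ may be exponentially small. Our upper bound holds for every $\zeta\in[0,1]$.

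A *schedule* is any sequence $(\sigma_k,b_k,h_k)$. Since the laws $\rho_k$ are deterministic, this includes rules that adapt to $\rho_{k-1}$ and $\mu$.

### 2.3 Initial Assumptions

The lower bound uses only a growth condition on the loss.

**A1.** *The loss $\ell:[0,1)\to\mathbb R$ is measurable, and $|\ell(t)-\ell(0)|\le-\log(1-t)$.*

This includes the minimax loss $\log(1-t)$ and every 1-Lipschitz loss. The upper bound uses a stronger condition.

**A2.** *The loss belongs to $C^1([0,1])$ and satisfies $-1\le\ell'\le0$. For some $\lambda>0$, we have $\ell'\le-\lambda$ on $[1/2,2/3]$.*

Examples are the least-squares loss $(1-t)^2/2$ and the offset logistic losses $c_0\log(1+c_0-t)$ and $-c_0\log(c_0+t)$, for $c_0>0$.

## 3 Large Noise on Generated Samples

Instance noise smooths the data twice. The discriminator sees noisy data, and the generator then averages the discriminator over its own noise. We construct a target whose distinguishing features do not survive the second smoothing.

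### 3.1 Analysis of the Target Distribution

Let $d=2m\ge12$ and identify $\mathbb R^d$ with $\mathbb C^m$. The torus $\mathbb T=\{\omega\in\mathbb C^m:|\omega_j|=1\text{ for all }j\}$ acts isometrically by coordinatewise multiplication.

**Lemma 3.1.** *There are a prime $n\le e^{m/2}$ and a vector $a\in\mathbb Z_n^m$ such that every nonzero $q\in\mathbb Z^m$ with $q\cdot a\equiv0\pmod n$ satisfies $\|q\|_1>d/40$.*

Throughout this section, $\mu$ is uniform on the subgroup
$$\Gamma=\big\{(e^{2\pi i\,ta_j/n})_{j\le m}:t\in\mathbb Z_n\big\}\subset\mathbb T .$$
These points are the Fourier coefficients of the cyclic shifts of one signal. Each has norm $\sqrt m$. Let
$$\mathcal V=\{x:\operatorname{dist}(x,\Gamma)\le\sqrt m/2\}.$$

**Symmetric laws miss the data.** To reach $\mathcal V$, a generator must lose its invariance under $\mathbb T$.

**Lemma 3.2.** *Every $\mathbb T$-invariant probability measure $\bar\rho$ satisfies $\bar\rho(\mathcal V)\le e^{-d/8}$.*

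**Smoothing restores the symmetry.** For a function $\varphi$, let $\bar\varphi(x)=\int_{\mathbb T}\varphi(\omega x)\,d\omega$, where $d\omega$ is the uniform probability measure.

**Lemma 3.3.** *Let $\varphi$ be $\Gamma$-invariant with $|\varphi|\le1$, and let $\bar\rho$ be a $\mathbb T$-invariant probability measure. For $R\ge b\sqrt d$,*
$$\int_{|x|\le R}b^2\,|\nabla(g_b*(\varphi-\bar\varphi))|^2\,d\bar\rho\lesssim e^{-cb^2d^2/R^2}.$$

### 3.2 Analysis of the Training Algorithm

When the noise is small, the discriminator is flat away from $\mathcal V$. When it is large, Lemma 3.3 applies. These two regimes cover all noise levels. Call a vector field $v$ *equivariant* if $v(\omega x)=\omega v(x)$ for all $\omega\in\mathbb T$.

**Proposition 3.4.** *Assume **A1**, and let $b\ge\beta\sigma$ with $\beta\in(0,1]$. Let $\rho$ be $\Gamma$-invariant and $\bar\rho$ be $\mathbb T$-invariant. There is an equivariant field $v$ such that*
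$$\int b\,|\nabla\Psi-v|\,d(\rho\wedge\bar\rho)\lesssim d\,e^{-c\beta^2d},$$
*where $\rho\wedge\bar\rho$ is the largest measure below both.*

The bound does not depend on the distance between $\rho$ and $\bar\rho$. Errors therefore add over the rounds, and retraining the discriminator cannot amplify them.

**Theorem 3.5.** *Assume **A1**, and let $\beta,\zeta\in(0,1]$. Run (1) with Bayes discriminators from any $\mathbb T$-invariant law, such as a centred isotropic Gaussian. For every schedule with $b_k\ge\beta\sigma_k$ and every $K\ge1$,*
$$\mathbb P(X_K\in\mathcal V)\le\Delta_K,\qquad\text{where }\ \Delta_K=\frac{CdK}{\zeta}\,e^{-c\beta^2d}.$$
*Moreover, $\mathrm{TV}(\mathrm{Law}(X_K+bZ),\mu_\delta)\ge1-\Delta_K$ for all $b\ge0$ and $0<\delta\le1/6$.*

*The same bounds hold if each round subtracts a finite sum $\sum_ih_{k,i}(\nabla\Psi_{k,i}+\zeta\xi_k/b_{k,i})$ over noise levels with $b_{k,i}\ge\beta\sigma_{k,i}$.*

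For $\beta=1$, training needs $e^{\Omega(d)}$ rounds even when $\zeta=e^{-cd/2}$. The last statement covers the level-conditioned discriminators of Diffusion-GAN, whose noise is additive after a common rescaling of real and generated samples.

Losses that are unbounded at $0$ do not help if discriminators are only guaranteed to have small risk.

**Corollary 3.6.** *Let $\ell(t)=-\log t$ or $\ell(t)=\log((1-t)/t)$. There are discriminators with excess risk at most $2e^{-c\beta^2d/2}$ for which Theorem 3.5 holds with $c/2$ in place of $c$ and a larger $C$.*

## 4 Small Noise on Generated Samples

We now let $\mu$ be any distribution with $M_2=\int|x|^2d\mu<\infty$, and take $b=\beta\sigma$. We assume **A2** and subtract a constant so that $\ell(1/2)=0$.

### 4.1 Analysis of the Noisy Objective

Define a convex function $f$ by $f(1)=0$ and $f'(r)=\ell(1/(1+r))$, and let
$$F(P,Q)=\int f(P/Q)\,dQ .$$
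Write $r=P/Q$ and $\psi=\ell(D)=f'(r)$, so that $\Psi=g_b*\psi$. We track four quantities:
$$U=b^2\!\int|\nabla\Psi|^2d\rho,\qquad L=\sigma^2\!\int\Delta\Psi\,d\rho,$$
$$J=\sigma^2\!\int\nabla\psi\cdot\nabla\log r\,dP,\qquad G=-\sigma^2\!\int\nabla\psi\cdot\nabla\log Q\,dP .$$
Generator updates lower $F$ at a rate proportional to $U$, and lower the entropy of $\rho$ at a rate proportional to $L$. The quantity $J$ is a weighted relative Fisher information. Finally, $G$ is the rate at which denoising the real samples raises $F$.

**Lemma 4.1.** *We have $\frac{\lambda}{32}\mathrm{TV}(P,Q)^2\le F(P,Q)\le\mathrm{TV}(P,Q)$. The function $\chi=rf'(r)-f(r)$ satisfies $\|\chi\|_{L^2(Q)}\le2$. The four quantities above are finite, and*
$$L=\sigma^2\!\int\psi\,\Delta P,\qquad G=\sigma^2\!\int\chi\,\Delta Q,\qquad G=J+L .$$

**Cost of the second smoothing.** The generator sees $\nabla\Psi$, whereas $G$ involves $\nabla\psi$. Our main estimate bounds the discrepancy through the posterior covariance of the data. For $X\sim\mu$, let
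$$A(\sigma)=\sigma^{-4}\,\mathbb E\,\|\mathrm{Cov}(X\mid X+\sigma Z)\|_F^2 .$$

**Lemma 4.2.** *Suppose that $\beta\le1/2$ and $\beta^2d\log(1/\beta)\le1$, and put $p=4\log(1/\beta)$. For every generator law $\rho$,*
$$G\le\frac J2+\frac C\beta\sqrt{dp\,U}+C\beta^2p\,\big(d+A(\sigma)\big).$$

The worst-case bound $A(\sigma)\lesssim d^2$ would only allow $\beta$ of order $1/d$. To reach $d^{-1/2}$, we average over the schedule
$$\sigma_k=\sigma_0e^{-k\eta},\qquad\eta=H/K,\qquad H=\log(\sigma_0/\delta).\tag{2}$$

**Lemma 4.3.** *If $H\ge1$ and $\eta\le d^{-3/2}$, then $\eta\sum_{k=1}^KA(\sigma_k)\lesssim dH$.*

### 4.2 Analysis of the Training Algorithm

We use (2) with $b_k=\beta\sigma_k$, $h_k=\alpha b_k^2$ and $\rho_0=\mathcal N(0,(1-\beta^2)\sigma_0^2I)$. Let
$$E_k=F(\rho_k*g_{b_k},\mu_{\sigma_k}),\qquad S_k=-\int\rho_k\log\rho_k .$$
The quantities $U_k,L_k,J_k,G_k$ are evaluated at $(\rho_{k-1},\sigma_k,b_k)$.

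**Lemma 4.4.** *Suppose that $\alpha\le1/2$ and $\theta:=e^{2\eta}-1\le1/(2\sqrt d)$. If the discriminator in round $k$ has excess risk at most $\varepsilon_D^2$, then*
$$E_k-E_{k-1}\le-\alpha U_k+\tfrac\theta2(G_k-\beta^2L_k)+C(d\theta^2+\alpha\varepsilon_D+d\alpha^2),\tag{3}$$
$$S_k-S_{k-1}\ge-\alpha\beta^2L_k-\alpha\sqrt{2d}\,\varepsilon_D-\alpha^2 .\tag{4}$$

Lemmas 4.1 and 4.2 bound $G_k$ in terms of $U_k$ and $-L_k$. The descent term in (3) pays for the first. Inequality (4) pays for the second, because the entropy cannot grow much.

**Theorem 4.5.** *Assume **A2** and $M_2<\infty$. Let $\varepsilon\in(0,1]$, $\delta>0$ and $\sigma_0\ge\max\{e\delta,\sqrt{M_2}/\varepsilon^2\}$. Suppose that $\beta\in(0,1/2]$ satisfies*
$$\beta^2d\,H\log(1/\beta)\le\varepsilon^2 .$$
*Put $N=dH^2/(\beta\varepsilon)^2$, and take*
$$K\ge\frac{d\,N^2\log^2N}{\varepsilon^2}=\frac{d^3H^4\log^2N}{\beta^4\varepsilon^6},\qquad\alpha=\frac{\varepsilon}{\sqrt{dK}}.$$
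*If every discriminator has excess risk at most $\varepsilon^2/K$, then, for every $\zeta\in[0,1]$,*
$$\mathrm{TV}(\rho_K*g_{\beta\delta},\,\mu_\delta)\lesssim\varepsilon/\sqrt\lambda .$$

The two theorems apply to a common setting, and together they identify the threshold.

**Corollary 4.6.** *Fix a loss satisfying **A2**, and let $\zeta=1$ and $b_k=d^{-\gamma}\sigma_k$ for a constant $\gamma\ge0$. Use Bayes discriminators and a centred isotropic Gaussian initialisation. Consider the goal $\mathrm{TV}(\rho_K*g_{b_K},\mu_{1/6})\le1/2$ for data with $M_2\le d$, where $d$ is large and even.*

1. *If $\gamma<1/2$, there is a target on which every schedule needs $\exp(\Omega(d^{1-2\gamma}))$ rounds.*
2. *If $\gamma>1/2$, one schedule succeeds on every target in $d^{3+4\gamma}\,\mathrm{polylog}(d)$ rounds.*

## 5 Related Work

**Convergence of GANs.** The closest analyses also treat the generator in function space. Johnson and Zhang (2018) bound the average squared gradient of the discriminator along training, which is a stationarity guarantee. Huang and Zhang (2023) prove that the continuous-time Jensen–Shannon flow converges in $L^1$ as time tends to infinity. Neither bounds the number of rounds needed to approximate a general target, or studies instance noise. The results of Arjovsky and Bottou (2017), Mescheder et al. (2018) and Wang et al. (2023) concern the noisy objective and its local behaviour. Theorem 3.5 shows that they cannot be strengthened to a polynomial global guarantee for (1).

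**Lower bounds.** Comparing noisy gradient descent with an uninformed process is a technique of Abbe and Sandon (2020), which Abbe and Boix-Adserà (2022) combined with group symmetries. Controlling Gaussian smoothing through short dual vectors is standard for lattices (Micciancio and Regev, 2007). We use both ideas. The additional difficulty here is that an optimal discriminator, which knows the target, is recomputed after every step. For diffusion sampling, Xun and Price (2026) prove a lower bound of $\tilde\Omega(\sqrt d)$ score queries, and polynomially many suffice.

**Annealing and smoothed flows.** Guo et al. (2025) charge the error of annealed Langevin dynamics to the squared speed of the target, without a functional inequality. Cordero-Encinar et al. (2025) do so for Gaussian convolution paths. We use the same accounting for the middle term of Lemma 4.2. Entropy serves as a second Lyapunov function in the analysis of mollified diffusions (Lions and Mas-Gallic, 2001; Craig et al., 2023). The averaging of posterior covariances in Lemma 4.3 follows Benton et al. (2024).

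## 6 Conclusions

Equal noise on real and generated samples does not remove vanishing gradients in high dimension, under any schedule. For update (1), a polynomial guarantee for all targets requires the noise on generated samples to be about $\sqrt d$ times smaller, and this reduction suffices.

The results concern generators updated in function space, and they do not address the cost of fitting discriminators. The lower bound uses positive gradient noise, and Corollary 3.6 makes no claim about exact discriminators. We have not optimised the polynomial in Theorem 4.5, and a logarithmic gap remains at the threshold.

## Appendix A. Background

**Gaussian smoothing.** Let $\varphi$ be measurable with at most polynomial growth. Then
$$b\nabla(g_b*\varphi)(x)=\mathbb E[\varphi(x+bZ)Z],\qquad b^2\nabla^2(g_b*\varphi)(x)=\mathbb E[\varphi(x+bZ)(ZZ^\top-I)].$$
Bessel's inequality gives
$$b^2|\nabla(g_b*\varphi)|^2\le g_b*\varphi^2,\qquad b^4\|\nabla^2(g_b*\varphi)\|_F^2\le2\,g_b*\varphi^2.\tag{5}$$

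**Concentration.** If $\Phi:\mathbb R^d\to\mathbb R$ is $\Lambda$-Lipschitz, then (Boucheron et al., 2013, Theorem 5.5)
$$\mathbb E\,e^{t(\Phi(Z)-\mathbb E\Phi(Z))}\le e^{t^2\Lambda^2/2}\qquad\text{for all }t\in\mathbb R.\tag{6}$$
In particular, $\mathbb P(|Z|>\sqrt d+u)\le e^{-u^2/2}$ for $u\ge0$.

For a smooth Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$ and $q\ge2$, the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) bounds $\|\Phi(Z)-\mathbb E\Phi(Z)\|_{L^q}$ by $\frac\pi2\|\nabla\Phi(Z)Z'\|_{L^q}$. Here $Z'$ is an independent copy of $Z$. Since $\|MZ'\|_{L^q}\le\sqrt q\,\|M\|_F$ for a fixed matrix $M$,
$$\|\Phi(Z)-\mathbb E\Phi(Z)\|_{L^q}\lesssim\sqrt q\,\big\|\,\|\nabla\Phi(Z)\|_F\big\|_{L^q}.\tag{7}$$

**Posterior covariance.** Let $X\sim\mu$ have a finite second moment, and put $M(\sigma)=\mathbb E\operatorname{tr}\mathrm{Cov}(X\mid X+\sigma Z)$. Then
$$0\le M(\sigma)\le d\sigma^2,\qquad M'(\sigma)=2\sigma A(\sigma).\tag{8}$$
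The identity is the trace of Lemma 1 of Benton et al. (2024), written in terms of $\sigma$.

**Preliminary results.**

**Lemma A.1.** *Let $\nu$ be a probability measure, $\nu_\sigma=\nu*g_\sigma$ and $0\le\theta\le1/(2\sqrt d)$. For $\varphi\in L^2(\nu_\sigma)$,*
$$\Big|\int\varphi\,\big(\nu_{\sigma\sqrt{1+\theta}}-\nu_\sigma-\tfrac\theta2\sigma^2\Delta\nu_\sigma\big)\Big|\lesssim d\theta^2\|\varphi\|_{L^2(\nu_\sigma)}.$$

*Proof.* The ratio $g_{\sqrt{1+\theta}}/g_1$ has squared $L^2(g_1)$ norm $(1-\theta^2)^{-d/2}$. Its orthogonal projection onto the span of $1$ and $|z|^2-d$ is $1+\frac\theta2(|z|^2-d)$. The remainder $\mathcal R$ therefore has squared norm
$$(1-\theta^2)^{-d/2}-1-d\theta^2/2\lesssim d^2\theta^4 .$$
The integral in the statement equals $\mathbb E[\varphi(X+\sigma Z)\mathcal R(Z)]$ with $X\sim\nu$. Apply Cauchy–Schwarz. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3.1

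By Bertrand's postulate there is a prime $n\in(e^{m/2}/2,e^{m/2}]$. The number of $q\in\mathbb Z^m$ with $\|q\|_1\le m/20$ is at most
$$e^{m/10}\Big(\sum_{j\in\mathbb Z}e^{-2|j|}\Big)^m\le e^{0.38m}<n,$$
since $m\ge6$. Each such nonzero $q$ is nonzero modulo $n$. For uniformly random $a$, it satisfies $q\cdot a\equiv0$ with probability $1/n$. A union bound completes the proof. ∎

### B.2 Proof of Lemma 3.2

The origin is not in $\mathcal V$. Fix $x\ne0$ and $z\in\Gamma$, and let $\omega$ be uniform on $\mathbb T$. If $|\omega x-z|^2\le m/4$, then
$$2\operatorname{Re}\langle\omega x,z\rangle\ge|x|^2+3m/4\ge|x|\sqrt{3m}.$$
The real part is distributed as $\sum_j|x_j|\cos\vartheta_j$ with independent uniform angles. Since $\mathbb Ee^{t\cos\vartheta_j}\le e^{t^2/4}$, Chernoff's bound gives probability at most $e^{-3m/4}$. Sum over the at most $e^{m/2}$ points of $\Gamma$, and integrate over $x\sim\bar\rho$. ∎

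### B.3 Proof of Lemma 3.3

We first show that, for $|x|\le R$ and $R\ge b\sqrt d$,
$$\int_{\mathbb T}|g_b*(\varphi-\bar\varphi)(\omega x)|^2d\omega\le2e^{-b^2d^2/(9600R^2)}.\tag{9}$$

Write $Y=x+bZ$ in polar coordinates, $Y_j=\varrho_je^{i\vartheta_j}$. Given the moduli $\varrho$, the angles are independent. The density of $\vartheta_j$ is proportional to $e^{\kappa_j\cos(\vartheta_j-\arg x_j)}$, where $\kappa_j=|x_j|\varrho_j/b^2$.

For $t\in[0,1]$ and $q_j\in\mathbb Z$, shifting the contour by $it\operatorname{sign}(q_j)$ gives
$$\Big|\int_0^{2\pi}e^{iq_j\vartheta+\kappa_j\cos\vartheta}d\vartheta\Big|\le e^{-t|q_j|+\kappa_j(\cosh t-1)}\int_0^{2\pi}e^{\kappa_j\cos\vartheta}d\vartheta .$$
Using $\cosh t-1\le t^2$ and Cauchy–Schwarz, we obtain
$$|\mathbb E[e^{iq\cdot\vartheta}\mid\varrho]|\le\exp\big(-t\|q\|_1+t^2|x||\varrho|/b^2\big).$$
If $|\varrho|\le3R$ and $\|q\|_1>d/40$, the choice $t=b^2d/(240R^2)$ bounds this by $e^{-b^2d^2/(19200R^2)}$.

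The function $\omega\mapsto\varphi(\omega\varrho)$ is $\Gamma$-invariant, so its Fourier coefficients vanish unless $q\cdot a\equiv0\pmod n$. Subtracting $\bar\varphi$ removes the zero frequency. When $|\varrho|\le3R$, Lemma 3.1 and Parseval's identity therefore give
$$\int_{\mathbb T}\big|\mathbb E[(\varphi-\bar\varphi)(\omega Y)\mid\varrho]\big|^2d\omega\le e^{-b^2d^2/(9600R^2)}.$$
The left side is always at most $1$, and $\mathbb P(|\varrho|>3R)\le e^{-d/2}$. Since $g_b*(\varphi-\bar\varphi)(\omega x)=\mathbb E(\varphi-\bar\varphi)(\omega Y)$, Jensen's inequality proves (9).

Now put $b'=b/\sqrt2$, so that $g_b=g_{b'}*g_{b'}$. By (5),
$$b^2|\nabla(g_b*(\varphi-\bar\varphi))(x)|^2\le2\,\mathbb E\,|g_{b'}*(\varphi-\bar\varphi)(x+b'Z)|^2 .$$
For $X\sim\bar\rho$, the law of $X+b'Z$ is $\mathbb T$-invariant. The event $\{|X|\le R,\ |X+b'Z|>3R\}$ has probability at most $e^{-d/2}$, and $|\varphi-\bar\varphi|\le2$. Applying (9) with $(b',3R)$ finishes the proof. ∎

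### B.4 Proof of Proposition 3.4

**Truncation.** Let $\varphi=\ell(D)-\ell(0)$. By **A1**, $|\varphi|\le\log(1+Q/P)$, which grows at most quadratically. Split $\varphi=\varphi_1+\varphi_2$ with $\varphi_1=\varphi\mathbf 1\{|\varphi|\le d\}$. Both parts are $\Gamma$-invariant.

We have $\log^2(1+u)\le u$ for $u\ge0$, and $w^2/(e^w-1)\lesssim e^{-d/2}$ for $w>d$. Hence
$$\varphi_1^2P\le Q,\qquad\varphi_2^2P\lesssim e^{-d/2}Q .$$
By (5), $\int b^2|\nabla(g_b*\varphi_2)|^2d\rho\lesssim e^{-d/2}$. It remains to approximate $\nabla\Psi_1$, where $\Psi_1=g_b*\varphi_1$.

**Points far from the data.** Let $\tau=\max\{\sigma,b\}$, so that $b\ge\beta\tau$. Define
$$\mathcal F=\{x:\operatorname{dist}(x,\Gamma)>4\tau\sqrt d\}.$$
If $x\in\mathcal F$ and $|Z|\le2\sqrt d$, then $\operatorname{dist}(x+bZ,\Gamma)>2\sigma\sqrt d$. By (5) and $\varphi_1^2P\le Q$,
$$\int_{\mathcal F}b^2|\nabla\Psi_1|^2d\rho\le d^2e^{-d/2}+Q\big(\operatorname{dist}(\cdot,\Gamma)>2\sigma\sqrt d\big)\le2d^2e^{-d/2}.\tag{10}$$

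**The case $\tau\le1/12$.** Take $v=0$. Here $\mathcal F^c\subset\mathcal V$, because $\sqrt d/3\le\sqrt m/2$. Since $b|\nabla\Psi_1|\le d$, Lemma 3.2 gives
$$\int_{\mathcal F^c}b^2|\nabla\Psi_1|^2d\bar\rho\le d^2e^{-d/8}.$$

**The case $\tau>1/12$.** Let $R=13\tau\sqrt d$ and take
$$v(x)=\nabla(g_b*\bar\varphi_1)(x)\,\mathbf 1\{|x|\le R\}.$$
This field is equivariant. Since $\sqrt m\le9\tau\sqrt d$, the region $|x|>R$ lies in $\mathcal F$, where (10) applies. On its complement, Lemma 3.3 applied to $\varphi_1/d$ gives
$$\int_{|x|\le R}b^2|\nabla\Psi_1-v|^2d\bar\rho\lesssim d^2e^{-c\beta^2d}.$$

Each of these bounds also holds with $\rho\wedge\bar\rho$ as the measure. Cauchy–Schwarz concludes the proof. ∎

### B.5 Proof of Theorem 3.5

If $\rho_{k-1}$ is $\Gamma$-invariant, then so are $D_k$, $\Psi_k$ and $\rho_k$. Thus every $\rho_k$ is $\Gamma$-invariant.

We construct comparison laws, starting from $\bar\rho_0=\rho_0$. Given a $\mathbb T$-invariant $\bar\rho_{k-1}$, let $v_k$ be the field supplied by Proposition 3.4 for $(\rho_{k-1},\bar\rho_{k-1})$. Obtain $\bar\rho_k$ by applying (1) to $\bar\rho_{k-1}$, with $v_k$ in place of the gradient. Since $v_k$ is equivariant, $\bar\rho_k$ is $\mathbb T$-invariant.

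From a common point $x$, both updates are Gaussian with covariance $(h_k\zeta/b_k)^2I$. Their total variation distance is at most $b_k|\nabla\Psi_k(x)-v_k(x)|/\zeta$. Splitting each initial law into the common part $\rho_{k-1}\wedge\bar\rho_{k-1}$ and a remainder gives
$$\mathrm{TV}(\rho_k,\bar\rho_k)\le\mathrm{TV}(\rho_{k-1},\bar\rho_{k-1})+\frac1\zeta\int b_k|\nabla\Psi_k-v_k|\,d(\rho_{k-1}\wedge\bar\rho_{k-1}).$$
Therefore $\mathrm{TV}(\rho_K,\bar\rho_K)\lesssim dK\zeta^{-1}e^{-c\beta^2d}$.

Adding $bZ$ preserves $\mathbb T$-invariance and does not increase total variation. Lemma 3.2 now bounds $\mathbb P(X_K+bZ\in\mathcal V)$ for every $b\ge0$. On the other hand, $\mu_\delta(\mathcal V)\ge1-e^{-d/2}$ for $\delta\le1/6$. Both claims follow after adjusting $c$ and $C$.

With several levels per round, replace each $\nabla\Psi_{k,i}$ by its own field $v_{k,i}$. The distance between the two updates is at most
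$$\zeta^{-1}\sum_iw_ib_{k,i}|\nabla\Psi_{k,i}-v_{k,i}|,$$
where the weights $w_i\propto h_{k,i}/b_{k,i}$ sum to one. The same estimates apply. ∎

### B.6 Proof of Corollary 3.6

Let $t_0=e^{-c\beta^2d/2}/2$ and $\hat D=\max\{D,t_0\}$. The excess risk is $\int\mathrm{kl}(D,\hat D)\,d(P+Q)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. The integrand is at most $\mathrm{kl}(0,t_0)\le2t_0$, so the excess risk is at most $4t_0$.

For either loss,
$$|\ell(\max\{t,t_0\})-\ell(t_0)|\le t/t_0-\log(1-t)\le-(2/t_0)\log(1-t).$$
Hence $\tilde\ell(t)=(t_0/2)\,\ell(\max\{t,t_0\})$ satisfies **A1**. Training with $(\ell,\hat D,h_k,\zeta)$ is identical to training with $(\tilde\ell,D,2h_k/t_0,t_0\zeta/2)$. Apply Theorem 3.5. ∎

## Appendix C. Proofs of Section 4

Since $D=1/(1+r)$ and $f''(r)=-\ell'(D)D^2$, we have
$$|\psi|\le\tfrac12,\qquad0\le rf''(r)\le D(1-D),\qquad\nabla\psi=rf''(r)\nabla\log r,\qquad DP\le\min\{P,Q\}.\tag{11}$$

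### C.1 Proof of Lemma 4.1

The upper bound on $F$ follows from $0\le f(r)\le|r-1|/2$. On $[1/2,1]$ we have $f''\ge\lambda/4$, so $f(r)\ge\lambda(1-r)^2/8$ there. As $f$ is non-increasing on $(0,1]$, it follows that $f(r)\ge\lambda(1-r)_+^2/32$ everywhere. Jensen's inequality gives the lower bound.

As a function of $r$, $\chi$ vanishes at $1$ and has derivative $rf''(r)\in[0,r/(1+r)^2]$. Thus $|\chi|\le1+\sqrt r$, and $\|\chi\|_{L^2(Q)}\le2$.

The functions $\nabla P/P$ and $\Delta P/P$ are conditional expectations of polynomials in a Gaussian vector, so they lie in $L^2(P)$. The same holds for $Q$. By (11), the integrals defining $J$ and $G$ converge absolutely. Also, the fields $\psi\nabla P$ and $\chi\nabla Q$ are integrable and have integrable divergences. We may therefore integrate by parts. Using $\nabla\chi=r\nabla\psi$, we get
$$L=\sigma^2\!\int\psi\,\Delta P=-\sigma^2\!\int\nabla\psi\cdot\nabla\log P\,dP,\qquad\sigma^2\!\int\chi\,\Delta Q=-\sigma^2\!\int r\nabla\psi\cdot\nabla Q=G .$$
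Subtraction gives $G-L=J$. ∎

### C.2 Proof of Lemma 4.2

All quantities are invariant under rescaling, so take $\sigma=1$ and $b=\beta$. Let
$$\mu(dz\mid y)\propto e^{-|z-y|^2/2}\mu(dz)$$
be the posterior, with covariance $\Sigma(y)$. The score $s=\nabla\log Q$ is the posterior mean minus $y$, and $\nabla s=\Sigma-I$.

Put $R=\sqrt d+2\sqrt p$. The hypotheses give
$$p\ge2,\qquad R^2\lesssim dp,\qquad p\beta^2R^2\lesssim1,\qquad\mathbb P(|Z|>R)\le\beta^8 .$$

**Step 1: a local approximation of the score.** Fix $x$ such that the closed ball $B(x,2R)$ has positive $\mu$-measure. Let $s^x$ and $\Sigma^x$ be the score and posterior covariance obtained when $\mu$ is conditioned on this ball. Define
$$\bar s(x)=\mathbb E\,s^x(x+\beta Z),\qquad w^x(y)=\big(d+\|\Sigma^x(y)\|_F^2\big)^{1/2}.$$
If the ball has measure zero, set $\bar s(x)=0$. In both cases $|\bar s(x)|\le2R$.

Let $W$ be a centred sample from the conditioned posterior, so that $|W|\le4R$. For a unit vector $u$, we have $\partial_u\Sigma^x=\mathbb E[WW^\top\langle u,W\rangle]$. Hence
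$$\big|\partial_u\|\Sigma^x\|_F^2\big|\le8R\,\mathbb E[W^\top\Sigma^xW]=8R\,\|\Sigma^x\|_F^2,$$
and $\log w^x$ is $4R$-Lipschitz.

Write $w=w^x(x+\beta Z)$ and $\bar w=\exp(\mathbb E\log w)$. By (6), both $w/\bar w$ and $\bar w/w$ have $L^{2p}$ norm at most $e^{16p\beta^2R^2}\lesssim1$. Since $\|\nabla s^x\|_F\le w^x$, inequality (7) gives
$$\|s^x(x+\beta Z)-\bar s(x)\|_{L^{2p}}\lesssim\beta\sqrt p\,\bar w .$$
By Hölder's inequality, $|s^x(x+\beta Z)-\bar s(x)|/w$ has $L^p$ norm at most $C\beta\sqrt p$. Markov's inequality then shows that, with probability at least $1-e^{-p}=1-\beta^4$,
$$|s^x(x+\beta Z)-\bar s(x)|\le C\beta\sqrt p\;w^x(x+\beta Z).\tag{12}$$

**Step 2: comparison with the true score.** Let $X\sim\rho$ and $Y=X+\beta Z$. Let $t(y)$ be the mass of $\mu(\cdot\mid y)$ outside $B(y,R)$. Then $\int t\,dQ=\mathbb P(|Z|>R)\le\beta^8$. Let $\mathcal E$ be the event on which

- $|Y-X|\le R$;
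- $t(Y)\le\beta^2$;
- (12) holds at $x=X$ whenever $\mu(B(X,2R))>0$.

Since $Y\sim P$ and $DP\le Q$,
$$\mathbb E[D(Y);\mathcal E^c]\le\beta^8+Q(t>\beta^2)+\beta^4\le3\beta^4.\tag{13}$$

On $\mathcal E$, the ball $B(X,2R)$ contains $B(Y,R)$, so it has posterior probability $1-t'$ with $t'\le\beta^2$. Conditioning on such an event increases the covariance by at most a factor $1/(1-t')\le2$ in the positive semidefinite order. By Cauchy–Schwarz, it moves the mean by a squared distance of at most $\|\Sigma(Y)\|_F\,t'/(1-t')$. Thus, on $\mathcal E$,
$$\|\Sigma^X(Y)\|_F\le2\|\Sigma(Y)\|_F,\qquad|s^X(Y)-s(Y)|^2\le2\beta^2\|\Sigma(Y)\|_F .$$
Together with (12), this yields
$$|s(Y)-\bar s(X)|^2\lesssim\beta^2p\,\big(d+\|\Sigma(Y)\|_F^2\big)\qquad\text{on }\mathcal E .$$
The right side depends only on $Y$, so we can use $DP\le Q$ again.

On $\mathcal E^c$, use Cauchy–Schwarz with (13) and the bound
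$$\mathbb E\big[D(Y)|s(Y)-\bar s(X)|^4\big]\lesssim\int|s|^4dQ+R^4\le\mathbb E|Z|^4+R^4\lesssim R^4 .$$
Adding the two contributions gives
$$\mathcal B:=\mathbb E\big[D(Y)|s(Y)-\bar s(X)|^2\big]\lesssim\beta^2p\,\big(d+A(1)\big).$$

**Step 3: the bound on $G$.** By (11), $\mathbb E[|\nabla\psi(Y)|^2/D(Y)]\le J$. In particular, $\nabla\psi(Y)$ is integrable, and Gaussian integration by parts gives $\mathbb E[\nabla\psi(Y)\mid X]=\nabla\Psi(X)$. Therefore
$$\begin{aligned}G&=-\mathbb E[\nabla\Psi(X)\cdot\bar s(X)]-\mathbb E[\nabla\psi(Y)\cdot(s(Y)-\bar s(X))]\\&\le\frac{2R}\beta\sqrt U+\sqrt{J\mathcal B}.\end{aligned}$$
Use $\sqrt{J\mathcal B}\le J/2+\mathcal B/2$ to conclude. ∎

### C.3 Proof of Lemma 4.3

By (8) and integration by parts,
$$\int_\delta^{\sigma_0}A(\sigma)\frac{d\sigma}\sigma=\Big[\frac{M(\sigma)}{2\sigma^2}\Big]_\delta^{\sigma_0}+\int_\delta^{\sigma_0}\frac{M(\sigma)}{\sigma^3}\,d\sigma\le d\big(H+\tfrac12\big).$$

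It remains to compare the sum with this integral. Draw $Y\sim\mu_\sigma$ and, given $Y$, four independent posterior samples $z_1,\dots,z_4$. Each $W_i=(z_i-Y)/\sigma$ is standard Gaussian, and
$$A(\sigma)=\tfrac14\,\mathbb E\langle W_1-W_2,W_3-W_4\rangle^2 .$$
The integrand has $L^2$ norm at most $Cd^2$. For fixed $(Y,z_1,\dots,z_4)$, it is proportional to $\sigma^{-4}$.

The joint density with respect to $dy\,\mu^{\otimes4}(dz)$ is $\mu_\sigma(y)^{-3}\prod_ig_\sigma(y-z_i)$. The derivative of its logarithm with respect to $\log\sigma$ is
$$\sum_{i=1}^4(|W_i|^2-d)-3\,\mathbb E[|W_1|^2-d\mid Y],$$
which has $L^2$ norm at most $7\sqrt{2d}$. Cauchy–Schwarz and Fubini's theorem show that $A$ is $Cd^{5/2}$-Lipschitz in $\log\sigma$. The sum thus exceeds the integral by at most $CH\eta d^{5/2}\lesssim dH$. ∎

### C.4 Proof of Lemma 4.4

We drop the index $k$ and write
$$P^-=\rho_{k-1}*g_{b_{k-1}},\qquad P=\rho_{k-1}*g_{b_k},\qquad P^+=\rho_k*g_{b_k},$$
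together with $Q^-=\mu_{\sigma_{k-1}}$ and $Q=\mu_{\sigma_k}$.

The excess risk equals $\int\mathrm{kl}(D,\hat D)\,d(P+Q)$. Pinsker's inequality therefore gives $\|\ell(\hat D)-\psi\|_{L^2(P)}\le\varepsilon_D$. By (5), with norms taken in $L^2(\rho_{k-1})$,
$$b\|\nabla\hat\Psi-\nabla\Psi\|\le\varepsilon_D,\qquad b^2\|\Delta\hat\Psi-\Delta\Psi\|\le\sqrt{2d}\,\varepsilon_D.\tag{14}$$
Also, $b|\nabla\hat\Psi|\le1$ and $b^2\|\nabla^2\hat\Psi\|_F\le1$ pointwise. The same bounds hold for $\Psi$.

**Lowering the noise.** The map $(P,Q)\mapsto Qf(P/Q)$ is jointly convex, with partial derivatives $\psi$ and $-\chi$. By Lemmas A.1 and 4.1,
$$\begin{aligned}F(P,Q)-F(P^-,Q^-)&\le\int\chi\,(Q^--Q)-\int\psi\,(P^--P)\\&\le\tfrac\theta2(G-\beta^2L)+Cd\theta^2 .\end{aligned}$$

**Moving the generator.** By (11), $r\log r-f(r)$ is convex. Hence
$$F(P^+,Q)-F(P,Q)\le\mathbb E[\Psi(X_k)-\Psi(X_{k-1})]+\mathrm{KL}(P^+\|P).$$
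The displacement satisfies
$$\mathbb E|X_k-X_{k-1}|^2\le2d\alpha^2b^2.\tag{15}$$
Joint convexity of relative entropy gives $\mathrm{KL}(P^+\|P)\le d\alpha^2$. Taylor's theorem and (14) give
$$\begin{aligned}\mathbb E[\Psi(X_k)-\Psi(X_{k-1})]&\le-\alpha b^2\!\int\nabla\Psi\cdot\nabla\hat\Psi\,d\rho_{k-1}+d\alpha^2\\&\le-\alpha U+\alpha\varepsilon_D+d\alpha^2 .\end{aligned}$$
Adding these bounds proves (3).

**Entropy.** Since $\alpha\le1/2$, the map $x\mapsto x-\alpha b^2\nabla\hat\Psi(x)$ is a diffeomorphism. Adding independent noise cannot lower entropy. Using $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, we obtain
$$S_k-S_{k-1}\ge\int\log\det(I-\alpha b^2\nabla^2\hat\Psi)\,d\rho_{k-1}\ge-\alpha b^2\!\int\Delta\hat\Psi\,d\rho_{k-1}-\alpha^2 .$$
Now (14) gives (4). All entropies are finite, by this lower bound and the finiteness of second moments. ∎

### C.5 Proof of Theorem 4.5

Put $T=\alpha K=\varepsilon\sqrt{K/d}$ and $\varepsilon_D=\varepsilon/\sqrt K$. Then
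$$T\ge N\log N\ge N\ge\max\{4,H,\beta^{-2}\},\qquad\eta\le1/(16d^3).$$
The hypotheses of Lemmas 4.2–4.4 therefore hold, and $\theta\le4\eta$.

Substituting $J_k=G_k-L_k$ into Lemma 4.2 gives
$$G_k-\beta^2L_k\le-(1+\beta^2)L_k+\frac C\beta\sqrt{dp\,U_k}+C\beta^2p\,\big(d+A(\sigma_k)\big).$$
We insert this into (3), sum over $k$, and bound the contributions in turn.

**The terms in $L_k$.** By (15), $(\mathbb E|X_K|^2)^{1/2}\le\sigma_0\sqrt d\,(1+T)$. A Gaussian maximises entropy for a given second moment, so $S_K-S_0\lesssim d\log T$. Summing (4) gives
$$-\theta\sum_kL_k\le\frac{CH}{\beta^2}\Big(\frac{d\log T}T+\sqrt d\,\varepsilon_D+\alpha\Big)\le\frac{CHd\log T}{\beta^2T},$$
because $\sqrt d\,\varepsilon_D+\alpha\le2\varepsilon^2/T$.

**The terms in $U_k$.** Young's inequality and $p\le2\log T$ give
$$\sum_k\Big(\frac{C\theta}\beta\sqrt{dp\,U_k}-\alpha U_k\Big)\le\frac{C^2K\theta^2dp}{4\alpha\beta^2}\lesssim\frac{H^2d\log T}{\beta^2T}.$$

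**The covariance terms.** By Lemma 4.3 and the assumption on $\beta$,
$$\theta\beta^2p\sum_k\big(d+A(\sigma_k)\big)\lesssim\beta^2p\,dH\lesssim\varepsilon^2 .$$

**The remaining terms.** We have
$$Kd\theta^2\lesssim\varepsilon^2H^2/T^2\le\varepsilon^2,\qquad K\alpha\varepsilon_D\le\varepsilon^2,\qquad Kd\alpha^2=\varepsilon^2 .$$
At initialisation, $\rho_0*g_{b_0}=g_{\sigma_0}$ and $\mathrm{KL}(\mu_{\sigma_0}\|g_{\sigma_0})\le M_2/(2\sigma_0^2)$. Lemma 4.1 and Pinsker's inequality give $E_0\le\varepsilon^2/2$.

Altogether,
$$E_K\lesssim\varepsilon^2+\frac{H^2d\log T}{\beta^2T}=\varepsilon^2\Big(1+\frac{N\log T}T\Big)\le3\varepsilon^2,$$
where the last step uses $T\ge N\log N$. Since $\sigma_K=\delta$, the lower bound on $F$ in Lemma 4.1 completes the proof. ∎

### C.6 Proof of Corollary 4.6

For the first part, apply Theorem 3.5 with $\beta=d^{-\gamma}$. Its target has $M_2=d/2$, and $\Delta_K<1/2$ unless $K\ge e^{cd^{1-2\gamma}}/(2Cd)$.

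For the second part, take $\varepsilon$ to be a small constant multiple of $\sqrt\lambda$, with $\delta=1/6$ and $\sigma_0=\sqrt d/\varepsilon^2$. Then $H=O(\log d)$ and $\beta^2dH\log(1/\beta)\to0$. For large $d$, Theorem 4.5 applies with $K=d^{3+4\gamma}\,\mathrm{polylog}(d)$. ∎
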